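# Semiparametric ARX Neural Network Models: A Short Proof of the Convergence Rate under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Racine and Swanson (2001) state the root mean squared error rate $O_p([n/\log n]^{-(d+3)/(4d+8)})$ for sigmoid, radial basis and ridgelet network estimators of a conditional mean or median, where $d$ is the number of network inputs. We give a short proof of this rate in their setting of bounded stationary data with mixing coefficients $\beta(j)=O(j^{-\xi})$, $\xi>2$. Their statement is false as printed, as we show by example. We therefore assume that the target lies in the closure of the sieve, that the number of hidden units is at least of the order they choose, that the parametric part and the ridge function are Lipschitz, and that ridgelet scales are bounded away from zero. A coupling reduces the problem to independent observations, where one orthogonal projection controls the estimation error. The proof uses no chaining, no peeling and no general theorem on sieve estimators.

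KEYWORDS: β-mixing; neural network sieves; conditional mean and median regression; maximal coupling; offset Rademacher averages.

## 1 Introduction

Artificial neural networks (ANNs) are a standard tool for fitting nonlinear time series. Their large sample theory rests on deterministic approximation rates (e.g. Barron (1993) and Makovoz (1996)) and on general results for sieve estimation with dependent data (e.g. Chen and Shen (1998) and Chen and White (1999)). Chen, Racine and Swanson (2001, hereafter CRS) combine the two for semiparametric nonlinear autoregressions with exogenous variables (NLARX). For three classes of networks, and for both the conditional mean and the conditional median, their Propositions 1–4 assert that

$$\|\hat\theta_n-\theta_0\|=O_p\Big([n/\log n]^{-\frac{1+2/(d+1)}{4(1+1/(d+1))}}\Big)=O_p\Big([n/\log n]^{-\frac{d+3}{4(d+2)}}\Big).\tag{1}$$

The main difficulty is that the mixing coefficients decay only polynomially. Thinning the sample until it is nearly independent would lose a power of $n$. CRS leave this difficulty to Theorem 1 of Chen and Shen (1998).

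Here we prove (1) directly, for bounded data under the same mixing condition. The printed hypotheses have to be corrected first. We require that $\theta_0$ lie in the closure of the sieve, that there be enough hidden units, and that ridgelet scales stay away from zero. We also make explicit two Lipschitz conditions, on the parametric part and on the ridge function. Under these conditions one argument covers all three classes and both criteria.

The ingredients have known sources:

- Symmetrization with a negative quadratic term follows Liang, Rakhlin and Sridharan (2015).
- The projection step adapts the Lasso analysis of Dalalyan, Hebiri and Lederer (2017).
- The coupling is due to Goldstein (1979). Rio (1998; 2017, Chapter 8) applied maximal coupling, at several scales, to empirical processes.
- Our approximation lemma is a version of the theorem of Makovoz (1996) with linear subspaces in place of coverings; see also Siegel and Xu (2021). Its dimension count comes from rounding arguments in discrepancy theory (e.g. Beck and Fiala (1981) and Reis and Rothvoss (2022)), where the dyadic boxes of Lemma A.1 are also standard.

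Our contribution is the way these fit together. The errors made by repeated coupling are sparse sums of independent terms. The bound for independent data therefore applies to each of them, and the resulting bounds are summable.

Section 2 sets out the model and the sieves. Section 3 states the rates and compares the proof with earlier ones. Section 4 gives counterexamples to the printed statement, and Section 5 concludes. Appendix A contains the proofs of the rates.

## 2 Semiparametric ANN NLARX models

### 2.1 The model

For $i=1,2$ let $Z_{i,t}=(Y_{t-1},\dots,Y_{t-p_i},X_t,\dots,X_{t-q_i+1})$, with fixed $p_i,q_i\ge1$. Let $Z_t$ collect the variables in both vectors, and let $d$ be the dimension of $Z_{2,t}$ (written $d_2$ in CRS). The model is

$$Y_t=\theta_0(Z_t)+e_t,\qquad \theta_0(Z_t)=\phi(Z_{1,t},b_0)+\eta_0(Z_{2,t}),\tag{2}$$

where $\phi$ is known and $b_0$ lies in a compact set $A\subset\mathbb R^k$. We write $\|h\|^2=E\,h(Z_t)^2$.

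**Assumption A.1:** (i) $Z_{2,t}$ has compact support $\mathcal X$. (ii) $\phi(z,b)$ is bounded and Lipschitz in $b\in A$, uniformly over $z$ in the support of $Z_{1,t}$.

**Assumption A.2:** $\{Y_t,X_t\}$ is strictly stationary, and its β-mixing coefficients satisfy $\beta(j)\le\beta_0j^{-\xi}$ with $\xi>2$.

Here $\beta(j)$ is the expected total variation distance between the law of the observations from time $j$ onward and their conditional law given the observations up to time $0$.

Assumptions A.1(i) and A.2 are those of CRS. They do not state A.1(ii), but their entropy calculation presupposes a condition of this kind. It holds whenever $\phi$ and $\nabla_b\phi$ are continuous.

Since $Z_{2,t}$ contains $Y_{t-1}$ and $X_t$, Assumption A.1(i) and stationarity imply that $W_t=(Y_t,Z_t)$ is bounded. Since $W_t$ involves finitely many lags, its mixing coefficients are also $O(j^{-\xi})$.

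### 2.2 ANN sieve estimation

The dictionary $\mathcal G$ consists of the constant function $1$ and one of the following families of functions on $\mathcal X$.

**Class 1 – Smooth sigmoid ANN:** $\psi(\gamma'x+\gamma_0)$ with $|\gamma|\le c_1$ and $|\gamma_0|\le c_2$, where $\psi$ is a Lipschitz sigmoid.

**Class 2 – Gaussian radial basis ANN:** $G(|x-\gamma|/\sigma)$ with $|\gamma|\le c_1$ and $0<\sigma\le c_2$, where $G$ is the standard normal density.

**Class 3 – Ridgelet ANN:** $a^{-1/2}R((\gamma'x-\gamma_0)/a)$ with $|\gamma|=1$, $|\gamma_0|\le c_2$ and $a\ge a_0>0$, where $R$ is locally Lipschitz.

Classes 1 and 2 are exactly those of CRS. In Class 3 they allow every $a>0$. Define

$$\Theta_r=\Big\{\phi(z_1,b)+\alpha_0+\sum_{j=1}^r\alpha_jg_j(z_2):\ b\in A,\ g_j\in\mathcal G,\ \sum_{j=0}^r|\alpha_j|\le\Delta\Big\},\qquad\Theta=\bigcup_{r\ge1}\Theta_r .$$

The loss is $\ell_\theta(W_t)=(Y_t-\theta(Z_t))^2$ for the mean and $\ell_\theta(W_t)=|Y_t-\theta(Z_t)|$ for the median. The estimator $\hat\theta_n$ is any measurable choice from $\Theta_{r_n}$ that minimizes $n^{-1}\sum_{t=1}^n\ell_\theta(W_t)$ to within $1/n$. Put

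$$\kappa=\frac{d+1}{2(d+2)}\in\Big[\frac13,\frac12\Big).$$

**Assumption S:** (i) $\inf_{\theta\in\Theta}\|\theta-\theta_0\|=0$. (ii) $r_n\ge c\,(n/\log n)^\kappa$ for some $c>0$.

Part (i) is the density property that CRS include in their definition of a sieve. It is necessary for (1), because $\hat\theta_n\in\Theta$. CRS take it to follow from membership of $\eta_0$ in certain smoothness classes, but Section 4 shows that it need not.

Part (ii) replaces their condition $r_n^{1/\kappa}\log r_n=O(n)$, which read literally permits $r_n\equiv1$. Their proof needs $r_n^{1/\kappa}\log r_n$ to be of exact order $n$, and that choice satisfies (ii).

## 3 Convergence rates

Throughout, $C$ denotes a constant, not always the same, that depends only on the model and on $\mathcal G$, $A$ and $\Delta$.

### 3.1 Conditional mean regression

**Assumption A.3:** $E[e_t|Z_t]=0$.

**Proposition 1.** *Let model (2) and Assumptions A.1, A.2 and A.3 hold, and use squared loss. For each of Classes 1–3 as defined above, and all $n\ge2$ and $r_n\ge1$,*

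$$E\|\hat\theta_n-\theta_0\|^2\le C\Big[\inf_{\theta\in\Theta}\|\theta-\theta_0\|^2+r_n^{-1-2/(d+1)}+\frac{(n\log n)^\kappa}{n}\Big].\tag{3}$$

*If Assumption S also holds, then $\hat\theta_n$ attains the rate (1).*

This is the corrected form of Propositions 1–3 of CRS. It needs neither their identification condition nor an upper bound on $r_n$.

### 3.2 Conditional median regression

**Assumption A.3′:** (i) $P[e_t\le0|Z_t]=1/2$. (ii) Given $Z_t=z$, the error has a density $f(\cdot|z)$. Uniformly in $z$, the value $f(0|z)$ is bounded away from $0$ and $\infty$, and $f(w|z)\to f(0|z)$ as $w\to0$.

**Proposition 2.** *Let model (2) and Assumptions A.1, A.2 and A.3′ hold, and use absolute loss. For each of Classes 1–3 as defined above, (3) holds for all $n\ge2$ and $r_n\ge1$. If Assumption S also holds, then $\hat\theta_n$ attains the rate (1).*

This is the corrected form of Proposition 4 of CRS.

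### 3.3 Comparison with other proofs

The argument of CRS, like that of Chen and White (1999), calls on the theorem of Chen and Shen (1998). That theorem is proved by blocking, a chaining inequality for bracketing entropy, and a decomposition of the sieve into shells. To apply it one must bound the entropy of the sieve and verify local variance and continuity conditions for each loss. The same framework is still in use (e.g. Ballarin, Gonon and Grigoryeva (2026)).

More recent general results do not seem to shorten this route. Ziemann, Tu, Pappas and Matni (2024) avoid the loss from blocking by generic chaining, for squared loss and under a norm comparison condition. The rate theorem of Deb and Mukherjee (2024) uses bracketing and also assumes ρ-mixing. Brown (2024) treats means and quantiles by independent blocks, and recovers i.i.d. rates up to logarithms under exponential mixing.

In our proof, the only complexity calculation is the projection in Lemma A.3. Dependence enters only in Lemma A.5, through the convergence of one series. No covariance of the time series is ever estimated, and the loss enters only through its Lipschitz constant and the curvature of its mean.

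## 4 Examples: why the hypotheses need correction

Let $X_t=(X_{t,1},X_{t,2})$ be i.i.d. uniform on $[-1,1]^2$, and let $e_t$ be i.i.d. uniform on $[-1,1]$ and independent of $\{X_t\}$. Consider

$$Y_t=X_{t-1,1}+\eta_0(X_t)+e_t,\qquad\phi(Z_{1,t},b)=bX_{t-1,1},\qquad Z_{2,t}=(Y_{t-1},X_t).$$

For bounded $\eta_0$, Assumptions A.1, A.2, A.3 and A.3′ hold. For $\theta\in\Theta$ with network part $\eta$, put

$$\bar\theta(x)=E[\theta(Z_t)|X_t=x]=E\,\eta(Y_{t-1},x).$$

Then $\|\theta-\theta_0\|\ge\|\bar\theta-\eta_0\|$. Consistency thus requires $\eta_0$ to be an $L_2$ limit of functions $\bar\theta$.

**Sigmoid class.** CRS assume that the Fourier transform of $\eta_0$ has a bounded first absolute moment. For small $c>0$ this holds for $\eta_0(x)=c|x_1|^{3/2}$, extended by a smooth cutoff: the transform is $O(|w_1|^{-5/2})$ and decays rapidly in the other variables. For logistic $\psi$, however, $|\partial_1^2\bar\theta|\le\Delta c_1^2\sup|\psi''|$. This bound passes to $L_2$ limits, and $\eta_0$ violates it. The estimator is therefore inconsistent for every choice of $\Delta,c_1,c_2$.

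**Radial basis class.** CRS assume that $\eta_0$ lies in a ball of the Sobolev space $W_1^1$. For small $c>0$ this holds for $\eta_0(x)=c\sin(|x|^{-1/2})$. Each $\bar\theta$ has variation at most $\Delta$ on every line $x_2=s$, and $L_2$ limits keep this property for almost every $s$. The variation of $\eta_0$ on that line tends to infinity as $s\to0$, so the estimator is again inconsistent.

**Ridgelet class.** If all $a>0$ are allowed, even Assumption S is insufficient. Take $\eta_0=0$ and $e_t=0$, and let $R$ be the third derivative of a smooth compactly supported density. Almost surely, for all small $a$, the function

$$\theta(Z_t)=\theta_0(Z_t)+\Delta a^{-1/2}R(X_{t,1}/a)$$

agrees with $\theta_0$ at all $n$ observations. It is then an exact least squares estimator, yet $\|\theta-\theta_0\|^2=\frac12\Delta^2\int R^2$ for every $n$.

This last example concerns the mean. For the median with unrestricted ridgelet scales, we neither prove nor refute (1) under S(i) and the intended $r_n$ of CRS. Their argument does not cover that case either: it uses a covering bound for the dictionary, and the dictionary in this example is not totally bounded.

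## 5 Conclusions

For bounded, polynomially β-mixing data and under the hypotheses of Section 2, the rate (1) follows from a projection, a symmetrization and a coupling. The proof uses the activation function only through its boundedness and Lemma A.1, so it applies to any bounded dictionary satisfying that lemma. Covering the full smoothness classes named by CRS would require different sieves, which we have not studied.

## References

[1] Ballarin, G., L. Gonon and L. Grigoryeva (2026). Statistical inference with ill-conditioned random weight neural network sieves. arXiv:2611.26410.

[2] Barron, A.R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, **39**, 930–945.

[3] Beck, J. and T. Fiala (1981). "Integer-making" theorems. *Discrete Appl. Math.*, **3**, 1–8.

[4] Brown, C. (2024). Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.

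[5] Chen, X., J. Racine and N.R. Swanson (2001). Semiparametric ARX neural network models with an application to forecasting inflation. *IEEE Trans. Neural Networks*, **12**, 674–683.

[6] Chen, X. and X. Shen (1998). Sieve extremum estimates for weakly dependent data. *Econometrica*, **66**, 289–314.

[7] Chen, X. and H. White (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Trans. Inform. Theory*, **45**, 682–691.

[8] Dalalyan, A.S., M. Hebiri and J. Lederer (2017). On the prediction performance of the Lasso. *Bernoulli*, **23**, 552–581.

[9] Deb, N. and D. Mukherjee (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[10] Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete*, **46**, 193–204.

[11] Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. 28th Conference on Learning Theory*, 1260–1285.

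[12] Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory*, **85**, 98–109.

[13] Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.*, **4**, 839–860.

[14] Reis, V. and T. Rothvoss (2022). Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614.

[15] Rio, E. (1998). Processus empiriques absolument réguliers et entropie universelle. *Probab. Theory Related Fields*, **111**, 585–608.

[16] Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

[17] Siegel, J.W. and J. Xu (2021). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[18] Ziemann, I., S. Tu, G.J. Pappas and N. Matni (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.

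## A Proofs

Let $P$ be the law of $W_t$, and write $P\ell_\theta=\int\ell_\theta\,dP$ and $h=\theta-\theta_0$. Suprema over $\theta$ range over $\Theta$. The functions in $\mathcal G$ and $\Theta$ are uniformly bounded. So is $\theta_0$, being a conditional mean or median of the bounded variable $Y_t$. Hence either loss is a $C$-Lipschitz function of $h(Z_t)$.

Let $\epsilon_1,\epsilon_2,\dots$ be independent random signs. We use three standard facts.

**(F1)** For a finite set $S\subset\mathbb R^N$,
$$E\max_{v\in S}\langle\epsilon,v\rangle^2\le C\log(2|S|)\max_{v\in S}|v|^2.$$
This follows from Hoeffding's inequality and a union bound.

**(F2)** (Contraction; see Meir and Zhang (2003).) If $T\subset\mathbb R^N$ is bounded, $B:T\to\mathbb R$ is bounded, and each $f_i$ is $M$-Lipschitz, then
$$E\sup_{u\in T}\Big[B(u)+\sum_i\epsilon_if_i(u_i)\Big]\le E\sup_{u\in T}\Big[B(u)+M\sum_i\epsilon_iu_i\Big].$$

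**(F3)** (Maximal coupling; Goldstein (1979), Rio (2017, Theorem 5.1).) Let $U_0,U_1,\dots,U_m$ be random vectors. With auxiliary randomness one can construct a copy $(U_1^*,\dots,U_m^*)$ of $(U_1,\dots,U_m)$, independent of $U_0$, such that for every $j$,
$$\Pr(U_j^*\ne U_j)\le E\,d_{TV}\big(\mathrm{law}(U_j,\dots,U_m|U_0),\ \mathrm{law}(U_j,\dots,U_m)\big).$$
The construction is greedy. Given $U_0$, one matches as much mass of the two laws as possible in all coordinates, then as much of the remainder as possible in coordinates $2,\dots,m$, and so on.

**Lemma A.1.** *Each of the three dictionaries has the following properties.*

*(a) For every probability $Q$ on $\mathcal X$ and integer $K\ge1$, there is a subspace $V\subset L_2(Q)$ of dimension at most $K$ such that every $g\in\mathcal G$ is within $CK^{-1/(d+1)}$ of $V$.*

*(b) For any $N\ge1$ points of $\mathcal X$, there is a set $\mathcal G_N\subset\mathcal G$ of size at most $(N+1)^C$ such that every $g\in\mathcal G$ is within $1/N$ of some member of $\mathcal G_N$ at all these points.*

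**Proof:** In (a), dimension $CK$ suffices, since we may rescale $K$ and $\mathcal G$ is bounded.

*Classes 1 and 3.* With $w=\gamma/\sqrt a$, a ridgelet equals $|w|R(|w|w'x-|w|^2\gamma_0)$. In both classes, therefore, the unit is a Lipschitz function, in supremum norm, of a parameter in a bounded subset of $\mathbb R^{d+1}$. The span of the units at a net of mesh $K^{-1/(d+1)}$ gives (a). A net of mesh $1/(CN)$ gives (b).

*Class 2, part (b).* We have $g\le1$ and $\log g(x)=w'(1,x,|x|^2)$ for some $w\in\mathbb R^{d+2}$. The integers $\lfloor Ng(x_i)\rfloor$ are thus determined by which of $N^2$ fixed half-spaces contain $w$. These half-spaces produce at most $(N^2+1)^{d+2}$ patterns. Keep one $g$ for each pattern that occurs.

*Class 2, part (a).* Each $g$ is a product of $d$ univariate Gaussian factors, and each factor can be written as $-\int1\{x_i\le s_i\}g_i'(s_i)\,ds_i$ with $\int|g_i'|\le2$. By Minkowski's inequality it suffices to approximate the orthant indicators $1\{x\le s\}$.

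On an enlarged probability space write $x_i=F_i^{-1}(u_i)$, where $F_i$ is the $i$th marginal distribution function of $Q$ and $u_i$ is uniform on $(0,1)$. A subspace found there can be projected back onto $L_2(Q)$ without increasing the distances. In the variable $u$, the orthant is the box $\prod_i(0,F_i(s_i)]$. If $d=1$, its indicator is within $K^{-1/2}$ of the span of the indicators of $(0,j/K]$, $j\le K$.

If $d\ge2$, round each side down to a multiple of $2^{-J}$, which loses probability at most $d2^{-J}$. By binary expansion, the rounded box is a disjoint union of dyadic boxes, at most one of each of the $S=(J+1)^d$ possible shapes. Let $V$ be spanned by the indicators of all dyadic boxes of these shapes with probability at least $2^{-J}$. Boxes of one shape are disjoint, so $\dim V\le S2^J$. Dropping the lighter boxes from the union loses probability at most $S2^{-J}$. With $2^J$ of order $K^{3/4}$, we get $\dim V\le CK$ and squared distance at most $(d+S)2^{-J}\le CK^{-2/3}\le CK^{-2/(d+1)}$. □

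**Lemma A.2.** *For every $\theta\in\Theta$ and $r\ge1$ there is $\theta_r\in\Theta_r$ with $\|\theta-\theta_r\|^2\le Cr^{-1-2/(d+1)}$.*

**Proof:** By boundedness we may assume $r\ge5$. Put $K=\lfloor r/5\rfloor$. Take $V$ and the distance bound $\rho=CK^{-1/(d+1)}$ from Lemma A.1(a), with $Q$ the law of $Z_{2,t}$.

Repeating units if necessary, write the network part of $\theta$ as $\Delta\sum_ix_ig_i$, with $g_i\in\pm\mathcal G$, $0\le x_i\le1/K$ and $\sum x_i\le1$. Let $y$ minimize

$$F(y)=\Big\|\sum_i(y_i-x_i)g_i\Big\|^2-2\rho^2\sum_iy_i^2\quad\text{subject to}\quad0\le y_i\le\frac1K,\quad\sum_iy_i=\sum_ix_i.$$

Since $F(y)\le F(x)\le0$, we have $\|\sum(y_i-x_i)g_i\|^2\le2\rho^2/K$, which is the required accuracy. It remains to count the nonzero $y_i$.

At most $K$ of them equal $1/K$. Let $I=\{i:0<y_i<1/K\}$ and

$$H=\Big\{v\in\mathbb R^I:\ \sum v_i=0,\ \sum v_ig_i\perp V\Big\},\qquad\dim H\ge|I|-K-1.$$

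For $v\in H$, the point $y+sv$ is feasible for small $|s|$, so the coefficient of $s^2$ in $F(y+sv)$ is nonnegative. This says that $2\rho^2|v|^2\le\|\sum v_ig_i^\perp\|^2$, where $g_i^\perp$ is the component of $g_i$ orthogonal to $V$. Sum over an orthonormal basis of $H$, and bound the sum by the trace of the Gram matrix:

$$2\rho^2(|I|-K-1)\le\sum_{i\in I}\|g_i^\perp\|^2\le\rho^2|I|.$$

Hence $|I|\le2K+2$, and $y$ has at most $3K+2\le r$ nonzero entries. □

**Lemma A.3.** *For points $z_1,\dots,z_N$ in the support of $Z_t$ and $0<\lambda\le1$,*

$$E\sup_\theta\sum_{i=1}^N\big[\epsilon_ih(z_i)-\lambda h(z_i)^2\big]\le C\lambda^{-1}\big(N\log(N+1)\big)^\kappa.$$

**Proof:** Assume $N\ge1$, and identify functions with their vectors of values in $\mathbb R^N$. Restrict $b$ to a $1/N$-net of $A$ of size at most $(N+1)^C$, and restrict the units to $\mathcal G_N$. This moves each $h(z_i)$ by at most $C/N$, so it changes the supremum by at most $C$.

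Take $V$ from Lemma A.1(a) for the empirical measure of the points, and let $\Pi$ be the orthogonal projection onto $V$. Let $\Pi_b$ project onto the span of $V$ and $\phi(\cdot,b)-\theta_0$. If $\theta=\phi(\cdot,b)+\eta$, then

$$\langle\epsilon,h\rangle-\lambda|h|^2=\langle\Pi_b\epsilon,h\rangle-\lambda|h|^2+\langle\epsilon,\eta-\Pi_b\eta\rangle\le\frac{|\Pi_b\epsilon|^2}{4\lambda}+\Delta\max_{g\in\mathcal G_N}|\langle\epsilon,g-\Pi_bg\rangle|.$$

Here $|\Pi_b\epsilon|^2=|\Pi\epsilon|^2+\langle\epsilon,u_b\rangle^2$ for a fixed vector $u_b$ with $|u_b|\le1$. Also $E|\Pi\epsilon|^2\le K$ and $|g-\Pi_bg|\le C\sqrt N K^{-1/(d+1)}$. By (F1), the expected maximum of the right side over $b$ is at most

$$C\lambda^{-1}\big(K+\log(N+1)\big)+CK^{-1/(d+1)}\sqrt{N\log(N+1)}.$$

Choose $K=\lceil(N\log(N+1))^\kappa\rceil$, and note that $\frac12-\frac{\kappa}{d+1}=\kappa$. □

**Lemma A.4.** *Let $n\ge2$, and let $(U_i,I_i)$, $1\le i\le m\le n$, be independent pairs with $U_i\sim P$, $I_i\in\{0,1\}$ and $EI_i\le\pi$. The variable $I_i$ may depend on $U_i$. For either sign and $0<\lambda\le1$,*

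$$E\sup_\theta\Big\{\pm\sum_{i=1}^m\big[I_i\ell_\theta(U_i)-EI_i\ell_\theta(U_i)\big]-\lambda m\|h\|^2\Big\}\le C\lambda^{-1}(m\pi\log n)^\kappa.$$

**Proof:** Write $h(U_i)$ for $h$ evaluated at the regressors in $U_i$. Put $s_i=\frac\lambda2I_ih(U_i)^2$ and $f_i=\pm I_i\ell_\theta(U_i)+s_i$. Since $2Es_i\le\lambda\|h\|^2$, the expression in braces is at most $\sum_i(f_i-Ef_i-s_i-Es_i)$.

By Jensen's inequality we may replace the expectations by their values $f_i',s_i'$ on an independent copy of the sample. Swapping the $i$th pair with its copy reverses the sign of $f_i-f_i'$ and leaves $s_i+s_i'$ unchanged. The left side is therefore at most

$$E\sup_\theta\sum_i\big[\epsilon_i(f_i-f_i')-s_i-s_i'\big]\le2E\sup_\theta\sum_i[\epsilon_if_i-s_i].$$

Condition on the sample. Only the $N=\sum I_i$ terms with $I_i=1$ remain, and in each of them $f_i$ is a $C$-Lipschitz function of $h(U_i)$. By (F2) and Lemma A.3, the conditional expectation is at most $C\lambda^{-1}(N\log n)^\kappa$. Finally, $EN^\kappa\le(m\pi)^\kappa$ by concavity. □

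**Lemma A.5.** *For $n\ge2$ and $0<\lambda\le1$,*

$$E\sup_\theta\Big\{\sum_{t=1}^n\big[P\ell_\theta-\ell_\theta(W_t)\big]-\lambda n\|h\|^2\Big\}\le C\lambda^{-1}(n\log n)^\kappa.$$

**Proof:** For $L$ a power of two, cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. We construct sequences $W^L$ whose blocks are independent, each with the law of the corresponding block of $W$.

For the smallest $L\ge n$, take $W^L=W$. To pass from $W^{2L}$ to $W^L$, keep the first $L$ entries of each block and replace the rest by the copy from (F3) that is independent of those entries. Do this independently in different blocks. The final sequence $W^1$ is i.i.d.

For $L<n$ and $1\le j\le L$, let $T_{L,j}=\{1\le t\le n:t\equiv L+j\pmod{2L}\}$. Then $|T_{L,j}|\le n/L$, and telescoping gives

$$\sum_t\big[P\ell_\theta-\ell_\theta(W_t)\big]=\sum_t\big[P\ell_\theta-\ell_\theta(W_t^1)\big]+\sum_{L<n}\sum_{j=1}^L\sum_{t\in T_{L,j}}\big[\ell_\theta(W_t^L)-\ell_\theta(W_t^{2L})\big].\tag{4}$$

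Fix $L$ and $j$, and put $I_t=1\{W_t^L\ne W_t^{2L}\}$. The pairs $(W_t^L,W_t^{2L})$, $t\in T_{L,j}$, are independent because they come from different blocks. By (F3), $EI_t\le Cj^{-\xi}$. Both entries of a pair have law $P$, and they agree when $I_t=0$, so $EI_t\ell_\theta(W_t^L)=EI_t\ell_\theta(W_t^{2L})$. The innermost sum in (4) is thus the difference of two centered sums of the kind in Lemma A.4, with $m=|T_{L,j}|$ and $\pi=Cj^{-\xi}$.

Since $\xi>2$ and $\kappa\ge1/3$, we can fix $0<\tau<\min\{\kappa,(\xi+1)\kappa-1\}$. Put $\lambda_0=\lambda/(1+2\sum_LL^{-\tau})$, where the sum is over all powers of two. Apply Lemma A.4 to the first sum on the right of (4) with $\lambda_0$ and $\pi=1$. Apply it to each of the two sums at $(L,j)$ with $\lambda_0L^{-\tau}$. The quadratic terms used add up to at most $\lambda n\|h\|^2$, and the bounds add up to at most

$$C\lambda^{-1}(n\log n)^\kappa\Big[1+\sum_{j\ge1}j^{-\xi\kappa}\sum_{L\ge j}L^{\tau-\kappa}\Big].$$

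The inner sum is geometric and at most $Cj^{\tau-\kappa}$. The remaining series $\sum_jj^{\tau-(\xi+1)\kappa}$ converges by the choice of $\tau$. □

**Proof of Propositions 1 and 2:** For both losses there is $c_0\in(0,1]$ such that

$$c_0\|\theta-\theta_0\|^2\le P\ell_\theta-P\ell_{\theta_0}\le C\|\theta-\theta_0\|^2\qquad(\theta\in\Theta).\tag{5}$$

For squared loss, the middle term equals $\|\theta-\theta_0\|^2$ by A.3. For absolute loss, let $F(\cdot|z)$ be the conditional distribution function of $e_t$. Then

$$E\big[|e_t-u|-|e_t|\ \big|\ Z_t=z\big]=2\int_0^u\big(F(s|z)-\tfrac12\big)\,ds.$$

By A.3′, the ratio $(F(s|z)-\frac12)/s$ lies between two positive constants for small $|s|$, uniformly in $z$. Since $F$ is monotone and bounded, the same holds on any bounded range of $s$. Setting $u=h(z)$ and integrating over $z$ gives (5).

Now fix $\theta^*\in\Theta_{r_n}$. By (5) and the definition of $\hat\theta_n$,

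$$c_0\|\hat\theta_n-\theta_0\|^2\le\frac1n\sum_t\big[P\ell_{\hat\theta_n}-\ell_{\hat\theta_n}(W_t)\big]+\frac1n\sum_t\big[\ell_{\theta^*}(W_t)-P\ell_{\theta_0}\big]+\frac1n.$$

Subtract $\frac{c_0}2\|\hat\theta_n-\theta_0\|^2$ from both sides and take expectations. Lemma A.5 with $\lambda=c_0/2$ and the upper bound in (5) give

$$E\|\hat\theta_n-\theta_0\|^2\le C\,\frac{(n\log n)^\kappa}{n}+C\|\theta^*-\theta_0\|^2.$$

Taking the infimum over $\theta^*$ and using Lemma A.2 proves (3).

Under Assumption S, the first term of (3) vanishes. The second is $O([n/\log n]^{-(1-\kappa)})$ because $\kappa(1+\frac2{d+1})=1-\kappa$. The third obeys the same bound because $\kappa<1-\kappa$. Since $(1-\kappa)/2=(d+3)/(4(d+2))$, Markov's inequality gives (1). □
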